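# Hypothesis testing and Nash equilibrium: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Foster and Young (2003) showed that the players of a finite game, repeated with discounting, can learn equilibrium by testing finite-memory models of their opponents. Suppose that they use sharp smoothed best responses, apply powerful tests with fine tolerances to large samples of comparable size, and are flexible in replacing rejected models. Then their strategies are $\epsilon$-close to subgame perfect equilibrium at least $1-\epsilon$ of the time, and those for whom prediction matters predict well. We give a short proof of this theorem and of its companion on $\epsilon$-equilibrium, which is uniform in the payoffs. The proof rests on a counting inequality that holds along every path: between two successful searches for equilibrium, some test must make a mistake. Tests may overlap freely, and no waiting times need to be estimated.

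*JEL classification:* C72; C12

*Keywords:* Repeated game; Hypothesis test; Subgame perfect equilibrium; Learning

## 1. Statement of the problem

Suppose that each player in a repeated game holds a model of the others, responds almost optimally to it, and replaces it whenever it fails a statistical test. Nobody knows anyone else's payoffs, and nobody coordinates the tests. Foster and Young (2003) proved that such players spend most of their time near equilibrium. How much does one need to know about this rather complicated process in order to see why?

The original proof tracks it closely. It prescribes a timetable of non-overlapping tests that leads to a state in which the models are nearly correct and nobody is testing. It then estimates the probability of the timetable and of the required verdicts, and bounds the time for which the final state persists. Finally, it analyzes two ways in which an exponentially long block of periods can go wrong. Young (2004) gives an exposition of the theorem.

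A second line of work uses hypothesis testing to select among equilibria (Norman, 2006; Jindani, 2022; Yang and Wu, 2025; Wang and Wu, 2026). In the last two papers the tests are synchronized and the beliefs lie on a grid, so the process is a finite Markov chain. Those papers also assume that every player is able to upset the others' beliefs. The original theorem has none of these restrictions.

A third line studies related forms of random search. These include regret testing (Foster and Young, 2006; Germano and Lugosi, 2007), Q-learning with unsynchronized revisions (Yongacoglu et al., 2023), and paths along which only dissatisfied players move (Yongacoglu et al., 2024). These results concern other revision rules.

Here we prove the theorem for the original process. We keep three of Foster and Young's ideas: the notion of a responsive player, the route to a fixed point by way of a deliberately wrong model, and the use of likelihood ratios to perturb a test. The general principle of comparing the difficulty of reaching a set with that of leaving it is also familiar (see Ellison, 2000).

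The simplification lies in the probabilistic argument, which takes up most of the original proof. We define a successful search without requiring any verdict from any test, so its probability is bounded by a simple product. A player who rejects out of turn just redraws a model near the one she had. We then charge each successful search to a mistaken test, and count. The only substantial results used without proof are Brouwer's theorem and the strong law for bounded martingale differences.

## 2. Statement of the main result

A player's *model* attributes to each opponent a strategy that depends on the last $m$ periods. She plays a *smoothed best response* to it: a nearly optimal, completely mixed strategy that varies continuously with the model. From time to time she tests the model against fresh data. Her test is *powerful* if both error probabilities fall exponentially with the sample size. She is *flexible* if, after a rejection, every small ball of models has a chance of being drawn that is bounded away from zero. Sections 4 and 5 make these terms precise.

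The main result, Theorem 2 below, is as follows.

*Fix a finite game, discount factors below one, and $\epsilon>0$. Let the players be flexible and use sufficiently sharp smoothed best responses. Let them use powerful tests with sufficiently fine tolerances and sufficiently large samples of comparable size. Then, almost surely:*

(i) *their strategies are $\epsilon$-close to subgame perfect equilibrium at least $1-\epsilon$ of the time;*

(ii) *every player for whom prediction matters is an $\epsilon$-good predictor.*

We first prove Theorem 1, which yields $\epsilon$-equilibrium with parameters that do not depend on the payoffs. Both theorems are due to Foster and Young and carry the same numbers in their paper. We do not treat their subsequent results on beliefs and annealing.

## 3. A simple example

Take matching pennies with memory zero and sharp logit responses, where player 1 wants to match. A model is the probability that the opponent plays heads. Both models are correct at $(1/2,1/2)$.

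At $(0,0)$ both players expect tails. Player 2 is nearly right, while player 1 is badly wrong. Consider the route

$$(0,0)\to(3/4,\,0)\to(3/4,\,1/2)\to(1/2,\,1/2).$$

At each step, the player who moves holds a model that is off by at least $1/4$. The first move makes player 2 wrong, and the second leaves player 1 wrong.

Suppose that, for a few rounds of testing, every newly drawn model happens to land near the current point of this route. Unless a test makes a mistake, the process follows the route to its end and stays there. So it cannot be lucky in this way twice without a mistake in between. But such luck is far more probable than a mistake. The process can therefore have had few opportunities to be lucky, which means that it is seldom at states like $(0,0)$.

## 4. Models and hypotheses

There are $n\ge2$ players with finite action sets $X_i$, and $X=\prod_iX_i$. Actions are publicly observed. Player $i$ has payoff function $u_i:X\to[0,1]$ and discount factor $\rho_i\in[0,1)$. The payoff profile $u$ ranges over a compact set $\mathcal U$, which may be the set of all such profiles. The action sets, the discount factors and the memory $m\ge0$ are fixed throughout. Put $\rho=\max_i\rho_i$.

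The memory-$m$ strategies of $i$ form the set $\mathcal A_i=\Delta(X_i)^{X^m}$. Let $\mathcal A=\prod_i\mathcal A_i$. A *model* for $i$ is a point $b_i\in\mathcal B_i=\prod_{j\ne i}\mathcal A_j$, and $(b_i)_j$ is the strategy it attributes to $j$. A point of $\mathcal A$ is a list of $d$ probabilities, called its *entries*. We write $|\cdot|$ for the maximum norm and $\|\cdot\|$ for the Euclidean norm, so that $|\cdot|\le\|\cdot\|\le\sqrt d\,|\cdot|$.

Let $U_i(\cdot\mid z)\in[0,1]$ be $i$'s normalized discounted payoff when the last $m$ action profiles are $z$. Her *regret* at $a\in\mathcal A$ is

$$R_i(a)=\max_{z\in X^m}\ \sup_{S_i}\ \bigl[U_i(S_i,a_{-i}\mid z)-U_i(a\mid z)\bigr],$$

where $S_i$ ranges over all strategies, of any memory. Thus $a$ is subgame perfect exactly when every $R_i(a)$ is zero. We have

$$|R_i(a)-R_i(a')|\le K|a-a'|,\qquad K=2d/(1-\rho).\tag{1}$$

Indeed, the plays generated by $a$ and $a'$ can be coupled so that they separate within $k$ periods with probability at most $kd|a-a'|$. The same is true if $i$ uses $S_i$ in both. Summing with weights $(1-\rho_i)\rho_i^{k-1}$ shows that each payoff changes by at most $d|a-a'|/(1-\rho_i)$.

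## 5. Behavioral responses

A *$\sigma_i$-smoothed best response function* is a map $A_i:\mathcal B_i\to\mathcal A_i$, depending on $u_i$, with three properties:

- it is continuous in $(u_i,b_i)$;
- all entries of $A_i(b_i)$ are positive;
- $R_i(A_i(b_i),b_i)\le\sigma_i$ for every $b_i$.

Each player has one such function for each $\sigma_i>0$. Once the $\sigma_i$ are fixed, compactness gives a modulus of continuity for the $A_i$ and a lower bound $h>0$ on their entries, both valid for all $u\in\mathcal U$.

For a profile of models $b$, write $A(b)=(A_1(b_1),\dots,A_n(b_n))$. The *error* of player $i$ is

$$e_i(b)=|b_i-A(b)_{-i}|.$$

By Brouwer's theorem, the map $a\mapsto(A_i(a_{-i}))_i$ has a fixed point $a^*$. Put $b_i^*=a^*_{-i}$. Then $A(b^*)=a^*$, and $e_i(b^*)=0$ for all $i$.

### 5.1. Hypothesis tests

We start the clock after the first $m$ periods, with arbitrary models. In period $t$ the players hold models $b^t$ and play according to $a^t=A(b^t)$.

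A test by player $i$ occupies $s_i$ consecutive periods. In any period in which she is idle, she decides to begin a test in the next period with conditional probability at least $\kappa/s_i$. Here $\kappa\in(0,1]$ is fixed; the basic case is probability exactly $1/s_i$. At the end of the test she keeps her model if the test accepts, and draws a new one if it rejects. Simultaneous random choices by different players are conditionally independent.

The players are *flexible* if, given the past, a draw lands within $\gamma$ of any given model with probability at least $f_*(\gamma)$. Here $f_*$ is a fixed function that is positive for all $\gamma>0$.

Write $s_*=\min_is_i$ and $s^*=\max_is_i$. The samples are *comparable* if $s^*\le s_*^{\,p}$ for a fixed $p\in(1,2)$.

Let $\mathcal F_t$ record everything that is determined before the actions of period $t$, including $b^t$ and the tests that begin in period $t$.

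### 5.2. Powerful tests

Consider a test by $i$ that begins in period $t$. Its *null hypothesis* is the profile $\nu=(a_i^t,b_i^t)$, and its rejection region $D\subseteq X^{s_i}$ is known at $\mathcal F_t$. For $q\in\mathcal A$, let $P_q$ be the law of the next $s_i$ action profiles if $q$ is played from the current history on.

The tests are *powerful* if, for any tolerances $\tau_i>0$, there are constants $C,r>0$ such that

$$P_\nu(D)\le Ce^{-rs_i},\qquad P_q(X^{s_i}\setminus D)\le Ce^{-rs_i}\quad\text{if } q_i=a_i^t \text{ and } |q_{-i}-b_i^t|>\tau_i.\tag{2}$$

The constants do not depend on the sample sizes, the history or $u$. We require each bound only when the profile generating the data has all entries at least $h/2$. Tests that are powerful in Foster and Young's sense satisfy (2).

The actual data need not come from a fixed profile, because other players may change their models during the test. Given $\tau\ge\max_i\tau_i$, choose $\theta>0$ so that

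$$\theta\le\min\{\tau,h/2\},\qquad\Bigl(\frac{h+\theta}{h-\theta}\Bigr)^n\le e^{r/2}.\tag{3}$$

A test by $i$ that begins in period $t$ is *undisturbed* if $|a^v-a^t|\le\theta$ in each of its periods $v$. It is a *mistake* if it is undisturbed and either

- it accepts although $e_i(b^t)>\tau$, or
- it rejects although $e_i(b^t)\le\theta$.

**Lemma 1.** *Conditional on $\mathcal F_t$, a test that begins in period $t$ is a mistake with probability at most $\zeta=Ce^{-rs_*/2}$.*

**Proof.** If $e_i(b^t)>\tau$, let $q=a^t$. If $e_i(b^t)\le\theta$, let $q=\nu$. Otherwise no mistake is possible. In both cases $|q-a^t|\le\theta$, and by (2) the data that give the wrong verdict have $P_q$-probability at most $Ce^{-rs_i}$.

Whenever $|a^v-a^t|\le\theta$, (3) shows that each action profile is at most $e^{r/2}$ times as likely under $a^v$ as under $q$. Conditioning period by period, we obtain for each $x\in X^{s_i}$

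$$P(\text{the test is undisturbed and its data are }x\mid\mathcal F_t)\le e^{rs_i/2}P_q(x).$$

Now sum over the $x$ that give the wrong verdict. □

### 5.3. Prediction and equilibrium

Let $\mu_i$ be the infimum of the numbers $\alpha$ such that a single strategy of $i$ is an $\alpha$-best response to every model. We say that *prediction matters* to $i$ by the amount $\mu_i$, and simply that it matters if $\mu_i>0$. She is an *$\epsilon$-good predictor* if, almost surely,

$$\limsup_{T\to\infty}\frac1T\sum_{t\le T}\|b_i^t-a^t_{-i}\|^2\le\epsilon.$$

The learning rules define repeated-game strategies. Their continuations from period $t$ are taken conditional on the realization so far, that is, on $\mathcal F_t$.

The strategies are an *$\epsilon$-equilibrium* at $t$ if no player can raise her continuation payoff by more than $\epsilon$ by deviating. They are *$\epsilon$-close to subgame perfect equilibrium* at $t$ if, for at least $1/\epsilon$ periods from $t$, their conditional action distributions are within Euclidean distance $\epsilon$ of those of one subgame perfect profile in $\mathcal A$.

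A property holds *at least $1-\epsilon$ of the time* if the periods in which it fails have upper density at most $\epsilon$.

## 6. Proof of the main result

**Theorem 1.** *Suppose that the players are flexible, use smoothed best responses, and apply powerful tests to comparable samples. Let $\epsilon\in(0,1]$ and $\sigma_i\le\epsilon/4$ for all $i$. If the $\tau_i$ are small enough given $\epsilon$ and the $\sigma_i$, and $s_*$ is large enough given all of these, then for every $u\in\mathcal U$, almost surely:*

(1) *the strategies are an $\epsilon$-equilibrium at least $1-\epsilon$ of the time;*

(2) *every player with $\mu_i\ge\epsilon$ is an $\epsilon$-good predictor.*

*The thresholds for the $\tau_i$ and $s_*$ do not depend on $u$.*

Fix $\delta>0$. Call player $i$ *responsive* if $A_i(\mathcal B_i)$ has diameter greater than $\delta$. By uniform continuity we can choose $\tau>0$ so that, for all $i$ and $u$,

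$$2\tau\le\frac{\delta}{2n},\qquad |w-w'|\le2\tau\ \Rightarrow\ |A_i(w)-A_i(w')|\le\frac{\delta}{2n}.\tag{4}$$

A profile $b$ is *bad* if $e_i(b)>2\tau$ for some responsive player $i$. A period $t$ is bad if $b^t$ is. Both theorems follow from the next lemma.

**Lemma 2.** *Suppose that the players are flexible, use smoothed best responses, and apply powerful tests to comparable samples, with all $\tau_i\le\tau$. If $s_*$ exceeds a threshold that does not depend on $u$, then the bad periods almost surely have upper density at most $e^{-rs_*/4}$.*

**Proof.** We construct a route from each bad profile to $b^*$, show that luck along the route can be repeated only after a mistake, and count.

**Claim 1.** *From any bad profile $b$ there is a route $b=c^0,c^1,\dots,c^{n+1}=b^*$ such that step $\ell$ changes the model of at most one player, its mover, whose error at $c^{\ell-1}$ exceeds $2\tau$.*

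**Proof of Claim 1.** Let $i$ be responsive with $e_i(b)>2\tau$. Since $\mathcal B_i$ is connected, some entry of $A_i(w)$ ranges over an interval of length greater than $\delta$ as $w$ varies. Such an interval cannot be covered by $n$ intervals of radius $\delta/2n$. Hence some $A_i(w)$ is farther than $\delta/2n$ from each of the $n$ points $a_i^*$ and $(b_j)_i$, $j\ne i$. Since $a_i^*=A_i(b_i^*)$, (4) gives

$$|A_i(w)-(b_j)_i|>2\tau\quad(j\ne i),\qquad |w-b_i^*|>2\tau.$$

First move $i$ to $w$. Next move the other players $j$ to $b_j^*$ one at a time, as the first inequality allows. They now play $a^*_{-i}=b_i^*$, so the second inequality allows $i$ to move to $b_i^*$. □

The inequalities on $w$ are strict, so we can make the route a measurable function of $b$ by taking the first suitable $w$ in a countable dense set.

Choose $\gamma\in(0,\theta/2]$ so that changing a model by at most $\gamma$ changes the response by at most $\theta/2$. Say that the models are *near* a profile $c$ if each $b_j^t$ is within $\gamma$ of $c_j$. In that case $|a^t-A(c)|\le\theta/2$ and $|e_i(b^t)-e_i(c)|\le\theta\le\tau$. The definition of a mistake therefore gives the following rule.

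> $(\ast)$ If the models are near $c$ throughout a test by $i$, and the test is not a mistake, then it rejects if $e_i(c)>2\tau$ and accepts if $e_i(c)=0$.

Let $t$ be a bad period. Take the route from $b^t$, and put $c^{n+2}=b^*$. Divide the $L=3(n+2)s^*$ periods starting with $t$ into $n+2$ *stages* of length $3s^*$. Call $t$ *lucky* if:

(a) every model drawn during stage $\ell$, by any player $j$, is within $\gamma$ of $c_j^\ell$;

(b) in each stage $\ell\le n+1$, the mover of step $\ell$ decides to test in her first idle period.

That idle period is among the first $s^*+1$ of the stage, so (b) places a complete test by the mover inside the stage.

Luck requires success in at most $N=2nL/s_*$ draws and $n+1$ decisions. Given the past, each draw succeeds with probability at least $f_*(\gamma)$, and each decision with probability at least $\kappa/s^*$. Hence, whenever $t$ is bad,

$$P(t\text{ is lucky}\mid\mathcal F_t)\ge\eta:=(\kappa/s^*)^{n+1}f_*(\gamma)^N.\tag{5}$$

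**Claim 2.** *If $t$ is lucky and $t'\ge t+L$ is bad, then some test that begins in $[t,t')$ is a mistake.*

**Proof of Claim 2.** Suppose that none is. We show by induction that stage $\ell\le n+1$ takes the models from near $c^{\ell-1}$ to near $c^\ell$. By (a), each player other than the mover stays within $\gamma$ of her component, which is the same in both profiles. If the mover never rejected during the stage, the models would be near $c^{\ell-1}$ throughout her complete test, contrary to $(\ast)$. So she rejects, and by (a) she ends the stage within $\gamma$ of her component of $c^\ell$.

By (a) again, the models are near $b^*$ throughout the last stage and in period $t+L$. If there were a rejection in $[t+L,t')$, the first one would come from a test conducted entirely near $b^*$, contrary to $(\ast)$. So the models are still near $b^*$ at $t'$. All errors are then at most $\tau$, and $t'$ is not bad. □

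It remains to count. Let $B_t$ and $W_t$ be the indicators that $t$ is bad and that $t$ is lucky. Let $M_t$ be the number of tests that begin at $t$ and are mistakes. Lucky periods are bad, so Claim 2 places a mistake between any two lucky periods that are congruent modulo $L$. Thus, on every path,

$$\sum_{t\le T}W_t\le L\Bigl(1+\sum_{t\le T}M_t\Bigr).\tag{6}$$

Put $Y_t=W_t-LM_t$. By (5) and Lemma 1,

$$E(Y_t\mid\mathcal F_t)\ge\eta B_t-nL\zeta.$$

The $Y_t$ are bounded and $\mathcal F_{t+L}$-measurable. So along each residue class modulo $L$, the variables $Y_t-E(Y_t\mid\mathcal F_t)$ are bounded martingale differences, and their averages tend to zero almost surely. Since (6) says that $\sum_{t\le T}Y_t\le L$, we conclude that

$$\limsup_{T\to\infty}\frac1T\sum_{t\le T}B_t\le\frac{nL\zeta}{\eta}=\exp\Bigl(-\frac{rs_*}{2}+O\bigl(s^*/s_*+\log s^*\bigr)\Bigr)\quad\text{a.s.}\tag{7}$$

None of the constants depends on $u$. Comparability makes the remainder term $o(s_*)$, which proves the lemma. □

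**Proof of Theorem 1.** Take any $\delta\le\epsilon/4K$, and let all $\tau_i\le\tau$, where $\tau$ satisfies (4). In a period $t$ that is not bad,

$$R_i(a^t)\le\epsilon/2\quad\text{for all }i.\tag{8}$$

To see this, suppose first that $i$ is responsive. Her model is within $2\tau\le\delta$ of $a^t_{-i}$, so (1) gives $R_i(a^t)\le\sigma_i+K\delta\le\epsilon/2$. If she is not responsive, then $|a_i^t-A_i(w)|\le\delta$ for every model $w$, so (1) gives $R_i(a_i^t,w)\le\sigma_i+K\delta\le\epsilon/2$ for every $w$. This proves (8). It also shows that every player with $\mu_i\ge\epsilon$ is responsive.

A responsive player's squared Euclidean error is at most $d\delta^2\le\epsilon/2$ in periods that are not bad, and at most $d$ in the others. By Lemma 2 she is an $\epsilon$-good predictor when $s_*$ is large. This proves statement (2).

For statement (1), choose an integer $H\ge1/\epsilon$ with $2\rho^H\le\epsilon/2$, and let $s_*>H$. Call $t$ *calm* if no test ends in periods $t,\dots,t+H-1$. Any such test would already be running at $t$, so calmness is known at $\mathcal F_t$ and no deviation can affect it. The periods that are not calm have upper density at most $nH/s_*$.

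From a calm period $t$, the strategies agree with $a^t$ for $H$ periods, whatever actions are taken. Replacing them by $a^t$ thus changes any continuation payoff, with or without a deviation, by at most $\rho^H$. If $t$ is also not bad, (8) shows that no deviation gains more than $\epsilon/2+2\rho^H\le\epsilon$. The remaining periods have upper density at most $e^{-rs_*/4}+nH/s_*$, which is below $\epsilon$ when $s_*$ is large. □

If the parameters may depend on the game, we obtain the main result.

**Theorem 2.** *Fix $u$ and $\epsilon>0$. Suppose that the players are flexible, use smoothed best responses, and apply powerful tests to comparable samples. If the $\sigma_i$ are small enough, the $\tau_i$ are small enough given the $\sigma_i$, and $s_*$ is large enough given both, then almost surely:*

(1) *the strategies are $\epsilon$-close to subgame perfect equilibrium at least $1-\epsilon$ of the time;*

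(2) *every player for whom prediction matters is an $\epsilon$-good predictor, as is every player whose response function is not constant.*

**Proof.** The function $R=\max_iR_i$ is continuous on the compact set $\mathcal A$. Its zero set $\mathcal S$ consists of the subgame perfect profiles in $\mathcal A$, and contains the repetition of any Nash equilibrium of the stage game. Hence there is a positive $\epsilon'\le\min\{\epsilon,1\}$ such that every $a$ with $R(a)\le\epsilon'$ lies within Euclidean distance $\epsilon$ of $\mathcal S$. We may also take $\epsilon'$ below every positive $\mu_i$.

Apply the proof of Theorem 1 with $\epsilon'$ in place of $\epsilon$, taking $\delta$ below the diameter of $A_i(\mathcal B_i)$ for each nonconstant $A_i$. Every player named in statement (2) is then responsive, and hence an $\epsilon$-good predictor. At least $1-\epsilon$ of the time, $t$ is calm and not bad. In such a period $a^t$ is within $\epsilon$ of $\mathcal S$ by (8), and the players follow $a^t$ for $H\ge1/\epsilon$ periods. □

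## 7. Timing and sample sizes

The proof never asks a player to refrain from testing. This is why a lower bound on the probability of starting a test is enough. A player may, for example, test at every opportunity.

Comparability is used only in (7). While a slow player completes a test, a fast player may reject about $s^*/s_*$ times, and each of her draws must land on target. The cost of this luck has to be small on the exponential scale $s_*$ of a mistake. The same proof therefore works under the weaker condition $s^*=o(s_*^2)$.
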